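# Utility-Optimal Random Access with Carrier Sensing and Hidden Terminals: Convexity on Chordal Topologies and Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network utility maximization (NUM) for random access is known to have a convex form when there is no carrier sensing, and also when there are no hidden terminals. We study networks that have both, in the ideal product-form model and for $\alpha$-fair utilities with $\alpha\ge1$. We prove that NUM has an exact convex form for networks on a line with a common sensing range, and for networks with hop-based interference on any chordal graph, including all trees. For these networks, a stepsize-free distributed algorithm converges geometrically to within any preset tolerance of the optimum. For proportional fairness on trees, convergence holds under arbitrary bounded delays, at a rate set by local parameters only. We also prove a converse: attaching suitable trees to any non-chordal graph gives a network on which utility ascent can be trapped. In general topologies the optimal utility is NP-hard to approximate, even when all data rates have simple closed forms.

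**Index Terms**—Network utility maximization, carrier sensing, hidden terminals, log-convexity, chordal graphs, asynchronous algorithms.

## I. INTRODUCTION

The theory of utility-optimal random access has two main branches. In the first, nodes transmit without sensing the channel. The rate region is then log-convex, and NUM can be solved distributively for $\alpha\ge1$ [1]–[3]. In the second, nodes use carrier sense multiple access (CSMA) and sense *every* node that could disturb them. The rate region is then convex, and distributed algorithms again approach the optimum [4].

Practical networks lie between these cases. A transmitter senses some of its interferers, while the others are *hidden*. Hidden terminals degrade optimal CSMA in experiments [5]. They also defeat both convexity arguments: transmissions are no longer independent, and throughput no longer equals time on the air. Mohsenian-Rad, Huang, Chiang, and Wong [1] left the inclusion of carrier sensing in their framework as future work.

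In this paper, we identify the graphs on which the theory survives. We assume saturated queues, ideal sensing, and $\alpha\ge1$.

First, we give a condition under which every data rate is an explicit log-concave function of the logarithms of the airtimes. It holds in both classical cases. It also holds in the linear networks and chordal hop networks defined in Section II, however many hidden and exposed terminals they have (Theorems 1 and 2).

Second, we obtain best-response algorithms without stepsizes. Under proportional fairness, a node needs only fixed topological constants and the airtimes of the nodes that it senses. It needs no run-time information from its hidden terminals. On trees, that information may be delayed (Theorems 3 and 4).

Third, we show that a graph is chordal if and only if log-convexity holds for all one-hop networks on it and on the graphs obtained by attaching trees to it. In the plane, five transmitters suffice to destroy log-convexity (Theorem 5).

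Finally, we prove that approximating the optimal utility is NP-hard in general. The hard instances become explicit convex programs if either the sensing or the hidden terminals are removed (Theorem 6).

Our rate model is that of Boorstyn *et al.* [6]. Van de Ven *et al.* [7] used it to tune the sensing range of a homogeneous line. Leith *et al.* [8] proved log-convexity for a single WLAN in which all stations sense one another. The closest technical work concerns networks *without* hidden terminals. There, the map from access intensities to airtimes is invertible [4], [9]. Van Houdt [10] gave its inverse on chordal graphs, and Yun *et al.* [11] used the tree formula for utility maximization. We use this change of variables, together with standard ideas from decomposable graphical models [12] and graph convexity [13]. The best-response design follows [1]. To our knowledge, the convexity theorem with hidden terminals and its converse are new.

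Section II gives the model and Section III the algorithms. Section IV states their guarantees, Section V treats general topologies, and Section VI concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL

Let $\mathcal N$ be a set of $N$ transmitters, called nodes, and let $\mathcal L$ be a set of $L$ links. Node $n$ has a nonempty set $\mathcal L_n$ of backlogged outgoing links. Two nodes are adjacent in the *sensing graph* $G$ if they sense each other. Let $\mathcal S_n$ consist of $n$ and its $d_n$ neighbors. Each link $i\in\mathcal L_n$ has a peak rate $\gamma_i>0$ and a set $\mathcal H_i\subseteq\mathcal N\setminus\mathcal S_n$ of hidden terminals.

Link $i$ chooses an access intensity $\lambda_i>0$. Put $\Lambda_n=\sum_{i\in\mathcal L_n}\lambda_i$. The set $X$ of active nodes is an independent set of $G$, with law

$$\Pr(X=A)\ \propto\ \prod_{n\in A}\Lambda_n. \tag{1}$$

The *airtime* of node $n$ is $m_n=\Pr(n\in X)$, and that of link $i\in\mathcal L_n$ is $x_i=m_n\lambda_i/\Lambda_n$. We write $m(K)=\sum_{n\in K}m_n$. The data rate of link $i\in\mathcal L_n$ is

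$$r_i=\gamma_i\,x_i\,\Pr(X\cap\mathcal H_i=\emptyset\mid n\in X). \tag{2}$$

This is the throughput of ideal continuous-time CSMA with perfect capture, where a packet succeeds if no interferer is active when it starts [6], [7]. If $G$ has no edges, (2) is the slotted Aloha rate of [1].

Given weights $w_i>0$ and $\alpha\ge1$, we consider

$$U^*=\sup_{\boldsymbol\lambda>0}\ U,\qquad U=\sum_{i\in\mathcal L}w_i\,u(r_i), \tag{NUM}$$

where $u(r)=\log r$ for $\alpha=1$ and $u(r)=r^{1-\alpha}/(1-\alpha)$ for $\alpha>1$. We put $W_n=\sum_{i\in\mathcal L_n}w_i$.

The *rate region* is the set of positive vectors dominated by some $\mathbf r(\boldsymbol\lambda)$. It is *log-convex* if its coordinatewise logarithm is convex. A *trap* is a connected component of a set $\{\boldsymbol\lambda:U>c\}$ on which the supremum of $U$ is less than $U^*$. No continuous ascent path leaves a trap.

We use two standard kinds of topology.

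- In a *linear network*, the stations occupy arbitrary points of a line and have a common sensing range. The hidden terminals of a link are the unsensed nodes within its interference range, measured from its receiver. This range may depend on the link and is at least the link's length.
- In a *hop network* on a graph $\Gamma$, the links are any set of directed edges of $\Gamma$. Vertices without outgoing links are silent, and $G$ is the subgraph induced by the others. The hidden terminals of link $i$ are the unsensed nodes within $k_i\ge1$ hops of its receiver in $\Gamma$. If all $k_i=1$, we have the classical hidden-terminal model and speak of a *one-hop network*.

A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. A vertex is *simplicial* if its neighbors form a clique. By Dirac's theorem [14], a chordal graph is complete or has two nonadjacent simplicial vertices. Hence a chordal $G$ can be ordered so that the earlier neighbors of each node $n$ form a clique $\mathcal P_n$. Every clique is contained in one of the cliques $Q_n=\mathcal P_n\cup\{n\}$.

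For chordal $G$, the model also describes a slotted protocol with no capture assumption. At the start of a slot, the nodes decide in the above order, in negligible time. Node $n$ transmits with persistent probability $p_n$ if it senses no transmission. An independent set $A$ then has probability $\prod_{n\in A}p_n\prod_s(1-p_s)^{1-|A\cap Q_s|}$. This is (1), with

$$\Lambda_n=\frac{p_n}{\prod_{s:\,n\in Q_s}(1-p_s)},\qquad p_n=\frac{m_n}{1-m(\mathcal P_n)}. \tag{3}$$

Both systems are triangular. They give homeomorphisms between $\boldsymbol\Lambda\in(0,\infty)^N$, $\mathbf p\in(0,1)^N$, and the positive vectors $\mathbf m$ with all $m(Q_n)<1$; compare [10].

## III. ALGORITHMS

### A. Data Rates in Closed Form

*Definition 1:* Link $i\in\mathcal L_n$ is *decomposable* if its hidden terminals can be listed as $v_1,\dots,v_k$ with the following property. Put $T_j=\mathcal S_n\cup\{v_1,\dots,v_j\}$. For each $j$, the neighbors of $v_j$ in $T_{j-1}$ form a possibly empty clique $K_j$, and every path in $G$ from $v_j$ to $T_{j-1}$ meets $K_j$. We write $\mathcal D_i=\{(v_j,K_j)\}_{j\le k}$. A network is decomposable if all its links are.

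*Proposition 1:* The following networks are decomposable:

1. networks without hidden terminals, for any $G$;
2. networks in which $G$ is edgeless or a disjoint union of cliques, for any hidden terminals;
3. linear networks;
4. hop networks on a chordal graph.

In cases 2–4, $G$ is chordal.

The proof is in Appendix A.

**Theorem 1:** The data rate of a decomposable link is

$$r_i=\gamma_i\,x_i\prod_{(v,K)\in\mathcal D_i}\left(1-\frac{m_v}{1-m(K)}\right). \tag{4}$$

The proof is in Appendix B. As a function of the intensities, $r_i$ can depend on the whole network. As a function of the airtimes, it involves only $\mathcal S_n\cup\mathcal H_i$.

### B. Chordal Network Topologies

Consider a decomposable network with chordal $G$. Since the supremum in (NUM) need not be attained, we choose a tolerance $\varepsilon>0$ and maximize

$$U_\varepsilon(\mathbf x)=U+\varepsilon\sum_n\log\bigl(1-m(Q_n)\bigr). \tag{5}$$

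**Algorithm 1**, at node $n$:

1. Set $m_n=1/(2d_n+2)$ and $x_i=m_nw_i/W_n$ for $i\in\mathcal L_n$.
2. At each update, maximize $U_\varepsilon$ over $(x_i)_{i\in\mathcal L_n}$, holding the other airtimes fixed, and announce the result.
3. Access the channel according to (3).

For $\alpha=1$, the split $x_i=m_nw_i/W_n$ is always optimal. Up to a constant, (4) then gives

$$U_\varepsilon=\sum_nW_n\log m_n+\sum_i\sum_{(v,K)\in\mathcal D_i}w_i\log\left(1-\frac{m_v}{1-m(K)}\right)+\varepsilon\sum_n\log\bigl(1-m(Q_n)\bigr). \tag{6}$$

Each term of (6) involves a single clique of $G$. The update is therefore a one-dimensional problem whose only variable inputs are the airtimes of sensed nodes.

Two nodes are *coupled* if their airtimes occur in a common term. For $\alpha=1$, the terms are those of (6). For $\alpha>1$, they are the link utilities and the logarithms in (5).

### C. Tree Topologies

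Now let $G$ be a forest and $\alpha=1$. Put $z_n=\log\frac{m_n}{1-m_n}$. Since $1-m_n-m_s=(1-m_n)(1-m_s)(1-e^{z_n+z_s})$, (6) becomes

$$U_\varepsilon=\sum_n\bigl[W_n\log m_n+a_n\log(1-m_n)\bigr]+\sum_{ns\in E(G)}b_{ns}\log(1-e^{z_n+z_s}), \tag{7}$$

with constants $a_n,b_{ns}\ge\varepsilon$. Here we also allow $\varepsilon=0$, provided that all $a_n$ and $b_{ns}$ are positive.

**Algorithm 2**, at node $n$:

1. Set $m_n$ and the stored value $m_s$ of each neighbor to $1/2$.
2. At each update, set $m_n$ to the solution $m$ of
$$W_n=(W_n+a_n)\,m+\sum_{s\sim n}\frac{b_{ns}\,m\,m_s}{1-m-m_s} \tag{8}$$
in $(0,1-\max_{s\sim n}m_s)$, and announce it. An empty maximum is zero.
3. Use the persistent probability $p_n=\min\{1,\,m_n/(1-m(\mathcal P_n))\}$.

On this interval the right side of (8) increases from zero to more than $W_n$. Thus the update is well defined even if the stored values are inconsistent.

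## IV. CONVERGENCE, OPTIMALITY, AND ROBUSTNESS

### A. Decomposable Networks

**Theorem 2:** In a decomposable network, $\mathbf y=(\log x_i)_i$ ranges over an open convex set, and every $\log r_i$ is concave in $\mathbf y$. Hence the rate region is log-convex. For all $\alpha\ge1$ and all weights, $U$ is concave in $\mathbf y$, every stationary point of (NUM) is globally optimal, and there is no trap.

The proof is in Appendix C. By Proposition 1, the theorem contains the log-convexity of both classical models. It also makes joint congestion control and access control convex for $\alpha\ge1$ and fixed routes. Indeed, the constraint that the flows through link $i$ sum to at most $r_i$ is convex in $\mathbf y$ and the logarithms of the flow rates.

### B. Chordal Network Topologies

**Theorem 3:** Consider a decomposable network with chordal $G$, $\alpha\ge1$, and $\varepsilon>0$. Suppose that updates in Algorithm 1 use current values, coupled nodes never update together, and each node updates at least once in every $H$ steps. Then the iterates converge to the unique maximizer $\mathbf x^\varepsilon$ of $U_\varepsilon$, and $U(\mathbf x^\varepsilon)\ge U^*-\varepsilon N$. For some $\theta\in(0,1)$,

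$$U_\varepsilon(\mathbf x^\varepsilon)-U_\varepsilon(\mathbf x(t))\le(1-\theta/H)^{\lfloor t/H\rfloor}\bigl[U_\varepsilon(\mathbf x^\varepsilon)-U_\varepsilon(\mathbf x(0))\bigr]. \tag{9}$$

For $\alpha=1$, let $C_n$ be the total coefficient of the terms containing $m_n$ in the last two sums of (6). If $1/\varepsilon$ and all $d_n$, $W_n$, $1/W_n$, and $C_n$ are at most $B$, then $\theta$ depends only on $B$.

The proof is in Appendix D. The key to the last assertion is that best responses leave every clique idle for a fraction of time that does not depend on $N$.

### C. Tree Topologies

**Theorem 4:** Consider a decomposable network in which $G$ is a forest, with $\alpha=1$ and positive coefficients in (7). Let $\kappa\ge1$ bound all the ratios

$$W_n/a_n,\qquad W_n/b_{ns},\qquad \Bigl(a_n+\sum_{s\sim n}b_{ns}\Bigr)\Big/W_n.$$

Suppose that each node updates at least once in every $H$ slots, using values at most $H$ slots old. Simultaneous updates are allowed. Then Algorithm 2 converges to the unique maximizer $\mathbf z^*$ of (7), and

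$$\max_n|z_n(t)-z_n^*|\le\left(1-\frac1{11\kappa^4}\right)^{\lfloor t/(2H)\rfloor}\log(4\kappa^3). \tag{10}$$

The proof is in Appendix E. As in [1], it rests on a maximum-norm contraction [15]. The nodes need not know $H$, and bounded runs of lost messages only increase it.

For example, take the one-hop network on a tree of maximum degree $d$ that is not a star, with a unit-weight link in each direction of every edge. This includes the chain of [1], now with carrier sensing. For $\varepsilon=0$,

$$W_n=d_n,\qquad a_n=\sum_{s\sim n}(d_s-1),\qquad b_{ns}=d_n+d_s-2.$$

These are positive, and $\kappa=3d$ is admissible. Algorithm 2 therefore converges to the *exact* optimum, at a rate independent of the size of the tree.

## V. GENERAL NETWORK TOPOLOGIES

A *tree extension* of a graph is obtained by adding zero or more vertices, one at a time, each joined to exactly one existing vertex.

**Theorem 5:** Fix $\alpha\ge1$. For a graph $\Gamma$, the following are equivalent:

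1. $\Gamma$ is chordal.
2. Every one-hop network on a tree extension of $\Gamma$ has a log-convex rate region.
3. No one-hop network on a tree extension of $\Gamma$ has a trap, for any weights.

Moreover, there is a five-transmitter network in the plane, with equal sensing and interference ranges, that has a trap for suitable weights and whose rate region is not log-convex.

The proof is in Appendix F. A hole lets sensing synchronize two nodes that disturb the same link. When both are aggressive, the link gains little if only one of them backs off, and a small retreat by both gives only a second-order gain. This creates the trap.

The tree extensions cannot be omitted from the statement. On the four-cycle alone, $r_i$ is $\gamma_i\lambda_i$ divided by the normalizing constant of (1), which is log-concave in $\log\boldsymbol\lambda$.

**Theorem 6:** For every fixed $\alpha\ge1$ there is an $\eta>0$ such that approximating $U^*$ within $\eta L$ is NP-hard. This holds for one-hop networks with unit peak rates and rational weights of total $O(L)$, even if the sensing graph $G$ is chordal and has no clique of more than three nodes.

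The proof is in Appendix G. In these instances every hole of $\Gamma$ passes through a silent receiver, and all rates have closed forms. The hardness is therefore unrelated to that of evaluating (1) on general graphs.

## VI. CONCLUSIONS AND FUTURE WORK

For $\alpha\ge1$ and ideal sensing, utility-optimal random access remains a convex problem in the presence of hidden terminals on linear networks and chordal hop networks. It can be solved there by distributed best responses. Among graph classes closed under attaching trees, the chordal graphs form the largest one whose one-hop networks all have log-convex rate regions.

Our results do not cover $\alpha<1$, fading, or unslotted systems in which a hidden terminal can destroy a packet already in progress. We proved robustness to delay only for proportional fairness on forests. Extending it to all linear networks, and finding the best approximation guarantee for general networks, remain open.

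## APPENDIX

### A. Proof of Proposition 1

Case 1 is immediate. Following [13], call a vertex set *convex* if it contains every induced path whose ends it contains.

*Lemma 1:* If $G$ is chordal, $i\in\mathcal L_n$, and $S=\mathcal S_n\cup\mathcal H_i$ is convex, then link $i$ is decomposable.

*Proof:* We use induction on $|\mathcal H_i|$. Let $D$ be a component of the subgraph induced by $\mathcal H_i$, and let $F$ be the set of its neighbors in $\mathcal S_n$. Then $F$ is a clique. Otherwise two nonadjacent members of $F$, a shortest path between them through $D$, and $n$ would form a hole.

By Dirac's theorem, some $v\in D$ is simplicial in the subgraph induced by $D\cup F$. Hence the neighbors of $v$ in $S$ form a clique $K$.

Suppose that a path from $v$ to $S\setminus\{v\}$ avoids $K$. A shortest such path is induced, so it lies in $S$. Its second vertex is then in $K$, a contradiction. We may therefore list $v$ last.

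The set $S\setminus\{v\}$ is again convex, since $v$ cannot be an interior vertex of an induced path in $S$. The induction hypothesis lists the other hidden terminals. ∎

In case 2, induced paths have no interior vertices, so every set is convex.

In case 3, the middle one of three consecutive vertices of an induced path or a hole lies strictly between the other two on the line. Thus there are no holes, and induced paths are monotone. The set $S$ consists of the nodes in a union of two intersecting intervals, so it is convex.

In case 4, let $C$ consist of the transmitter and all vertices within $k_i-1$ hops of the receiver. This set is connected in $\Gamma$. Let $C^+$ be $C$ together with its neighbors. Then $S$ is the set of transmitters in $C^+$.

If $C^+$ were not convex, some induced path would have both ends in $C^+$ and a nonempty interior outside it. Its ends would be nonadjacent and outside $C$, and a shortest path between them through $C$ would close a hole. So $C^+$ is convex. Deleting the silent vertices preserves both convexity and chordality. ∎

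### B. Proof of Theorem 1

Let $E_j$ be the event $X\cap T_j=\{n\}$, so that $E_0=\{n\in X\}$. Since $v_j\notin\mathcal S_n$, we have $n\notin K_j$. Hence $E_{j-1}$ implies that $K_j$ is silent.

By (1), given that $K_j$ is silent, the components of $G-K_j$ are independent. The component of $v_j$ contains no vertex of $T_{j-1}$. Therefore

$$\Pr(v_j\in X\mid E_{j-1})=\Pr(v_j\in X\mid K_j\text{ silent})=\frac{m_{v_j}}{1-m(K_j)},$$

where the last step holds because $K_j\cup\{v_j\}$ is a clique. Multiplying the complementary probabilities gives (4). ∎

### C. Proof of Theorem 2

Call a set of links *schedulable* if its transmitters are distinct and pairwise nonadjacent. Let $\mathcal M$ be the interior of the convex hull of the indicator vectors of schedulable sets. The map $\boldsymbol\lambda\mapsto\mathbf x$ is a bijection from $(0,\infty)^L$ onto $\mathcal M$ [4], [9]. It is a diffeomorphism, because its Jacobian in $\log\boldsymbol\lambda$ is the nonsingular covariance matrix of the link activities.

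The set $\mathcal M$ is convex and is closed under lowering coordinates to positive values. Weighted geometric means are at most the corresponding arithmetic means, so $\log\mathcal M$ is convex.

For $(v,K)\in\mathcal D_i$ we have $m_v+m(K)<1$, and

$$-\log\left(1-\frac{m_v}{1-m(K)}\right)=\sum_{j\ge1}\frac1j\Bigl(m_v\sum_{k\ge0}m(K)^k\Bigr)^j. \tag{11}$$

This is a convergent sum of monomials in $\mathbf x$ with nonnegative coefficients. Each monomial is convex in $\mathbf y$. By (4), $\log r_i$ is concave in $\mathbf y$, which gives log-convexity of the rate region.

For $\alpha\ge1$, the function $s\mapsto u(e^s)$ is concave and increasing, so $U$ is concave in $\mathbf y$. Its stationary points are global maxima and its superlevel sets are connected. Both properties carry over to $\boldsymbol\lambda$. ∎

### D. Proof of Theorem 3

We work in the variables $\mathbf y$. Every term of (5) is bounded above. Hence, on the superlevel set $\mathcal Y$ of the initial point, all $x_i$ and all $1-m(Q_n)$ are bounded away from zero. So $\mathcal Y$ is compact and convex, and it contains all iterates.

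The power series of $-\sum_n\log(1-m(Q_n))$ has nonnegative coefficients and includes $\sum_ix_i$. Thus $U_\varepsilon$ is $\mu$-strongly concave on $\mathcal Y$, where $\mu$ is $\varepsilon$ times the least airtime on $\mathcal Y$. In particular, the best responses and the maximizer $\mathbf y^\varepsilon$ exist and are unique.

*Optimality.* Each function $s_n(\mathbf y)=1-m(Q_n)$ is concave and positive. Since $\nabla U_\varepsilon(\mathbf y^\varepsilon)=0$, every feasible $\mathbf y$ satisfies

$$U(\mathbf y)-U(\mathbf y^\varepsilon)\le-\varepsilon\sum_n\frac{\nabla s_n(\mathbf y^\varepsilon)\cdot(\mathbf y-\mathbf y^\varepsilon)}{s_n(\mathbf y^\varepsilon)}\le\varepsilon\sum_n\frac{s_n(\mathbf y^\varepsilon)-s_n(\mathbf y)}{s_n(\mathbf y^\varepsilon)}\le\varepsilon N.$$

*Convergence.* Let $M$ bound the norms of the node-by-node blocks of the Hessian on $\mathcal Y$. Let $D$ bound the number of nodes coupled to any node, including itself. Consider $H$ consecutive steps, and let $\Sigma$ be the sum of their squared lengths. By strong concavity, these steps raise $U_\varepsilon$ by at least $\mu\Sigma/2$.

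The gradient block of a node vanishes just after its update. At the start of the window, its norm is therefore at most $M$ times the total distance that the nodes coupled to it move during the window. By the Cauchy–Schwarz inequality, $\|\nabla U_\varepsilon\|^2\le M^2D^2H\Sigma$ at that time.

The optimality gap is at most $\|\nabla U_\varepsilon\|^2/(2\mu)$. So the window removes at least a fraction $\mu^2/(M^2D^2H)$ of the gap. This proves (9) and convergence.

*Uniformity for $\alpha=1$.* Now use the variables $\log m_n$. Let $\sigma_n$ be the least value of $1-m(Q)$ over cliques $Q\ni n$. It is attained at one of the cliques $Q_s$.

Every logarithm containing $m_n$ in the last two sums of (6) has derivative in $[-1/\sigma_n,0]$ with respect to $m_n$. For one of those with coefficient $\varepsilon$, the derivative equals $-1/\sigma_n$. Just after an update of $n$, we thus have $\varepsilon/\sigma_n\le W_n/m_n\le C_n/\sigma_n$, so

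$$B^{-2}\sigma_n\le m_n\le B^2\sigma_n. \tag{12}$$

The upper bound also holds initially, when every clique has $m(Q)\le1/2$.

Fix a time and a clique $Q$, and put $s=1-m(Q)$. List its members as $n_1,n_2,\dots$, starting with the one whose value was set most recently. When $n_j$ was last set, the members after it in the list already had their present values. The idle fraction of $Q$ was then at most $s+\sum_{l<j}m_{n_l}$. By (12),

$$m_{n_j}\le B^2\Bigl(s+\sum_{l<j}m_{n_l}\Bigr).$$

Induction gives $1=s+m(Q)\le(1+B^2)^{|Q|}s$, and $|Q|\le B+1$.

Thus all idle fractions of cliques stay above a positive constant that depends only on $B$. By (12) and the initialization, so do all $m_n$. These bounds define a closed convex set in the logarithmic variables that contains the iterates and their limit. On this set, $\mu$, $M$, and $D$ can be chosen in terms of $B$ alone. Using it in place of $\mathcal Y$ completes the proof. ∎

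### E. Proof of Theorem 4

The function (7) is strictly concave in $\mathbf z$ and tends to $-\infty$ at the boundary of the feasible airtimes. It has a unique maximizer $\mathbf z^*$, which is a fixed point of the update map $\mathbf f$.

Fix a node $n$ and drop its index. Put $o=m/(1-m)$ and $q_s=mm_s/(1-m-m_s)$. Then (8) reads

$$W(1-m)=am+\sum_sb_sq_s. \tag{13}$$

It follows that $o\le W/a\le\kappa$ and $q_s\le W/b_s\le\kappa$. So $\mathbf f$ maps the convex set $\mathcal Z=\{\mathbf z:\text{all }z_s\le\log\kappa\}$ into itself.

For inputs in $\mathcal Z$, we have $q_s=oe^{z_s}(1+q_s)\le2\kappa^2o$. If $o\le1$, dividing (13) by $1-m$ gives

$$W=ao+(1+o)\sum_sb_sq_s\le4\kappa^2o\Bigl(a+\sum_sb_s\Bigr)\le4\kappa^3oW.$$

Hence in all cases $o\ge1/(4\kappa^3)$, and $m\ge1/(5\kappa^3)$.

Implicit differentiation of (13) gives

$$\sum_s\left|\frac{\partial f_n}{\partial z_s}\right|=\frac{J}{I+J},\qquad I=(W+a)m(1-m),\quad J=\sum_sb_sq_s(1+q_s).$$

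By (13), $J\le2\kappa W(1-m)\le10\kappa^4I$. Thus $\mathbf f$ contracts the maximum norm on $\mathcal Z$ by the factor $\rho=1-1/(11\kappa^4)$.

The initial point is $\mathbf z=0$, and its error is at most $E=\log(4\kappa^3)$. Suppose that all values held from time $2kH$ onward have error at most $\rho^kE$. Updates made from time $(2k+1)H$ onward use only such values, and every node makes one by time $(2k+2)H$. Induction on $k$ proves (10). ∎

### F. Proof of Theorem 5

Tree extensions preserve chordality, so statement 1 implies statements 2 and 3 by Proposition 1 and Theorem 2.

Conversely, let $v_0,\dots,v_{k-1}$ be a hole. Put $h=k-1$ if $k$ is even and $h=k-2$ if $k$ is odd. Thus $h\ge3$ is odd. Create the following links, all with unit peak rate.

- Each of $v_1,\dots,v_h$ sends to a new leaf attached to it. This link has rate $m_{v_j}$.
- For $2\le j\le h-1$, attach a path of two new vertices to $v_j$. The far vertex sends to the near one. This *probe* has rate $p'_j(1-m_{v_j})$, where $p'_j$ is the persistent probability of its transmitter.
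- A *special link* has receiver $v_0$. Its transmitter is a new leaf attached to $v_0$ if $k$ is even, and is $v_{k-1}$ if $k$ is odd.

All other vertices are silent, so $G$ is a path together with isolated nodes. Order the nodes as $v_2,\dots,v_{h-1},v_1,v_h$, followed by the rest, and use the parameters $\mathbf p$ of (3). For either parity, the special link has rate

$$p\,\Pr(v_1,v_h\notin X),$$

where $p$ is the persistent probability of its transmitter. All rates extend continuously to the closed cube of persistent probabilities.

Call a point of the closed cube *pinned* if $p'_j=1$ and $m_{v_j}=1/2$ for $2\le j\le h-1$. Such points exist: take $p_{v_2}=1/2$ and $p_{v_j}=1$ for $3\le j\le h-1$.

At a pinned point, exactly one of any two consecutive nodes among $v_2,\dots,v_{h-1}$ is active. As $h-3$ is even, $v_2$ and $v_{h-1}$ are active together, half of the time. Put $q=1-p_{v_1}$ and $q'=1-p_{v_h}$. The links of $v_1$ and $v_h$ and the special link then have rates

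$$\frac{1-q}2,\qquad\frac{1-q'}2,\qquad p\,\frac{1+qq'}2. \tag{14}$$

*Failure of log-convexity.* Take two pinned points with $p=1$, one with $q=q'=0$ and one with $q=q'=5/9$. If the region were log-convex, then by compactness the rates at some point of the closed cube would dominate the geometric mean of their rate vectors.

That point has $m_{v_j}\ge1/2$ and $p'_j(1-m_{v_j})\ge1/2$ for $2\le j\le h-1$, so it is pinned. By (14), it has $q,q'\le1/3$ and $1+qq'\ge\sqrt{106}/9>10/9$. This is impossible.

*A trap.* Give the three links in (14) the weights $1,1,c$, and give every other link the weight $R$. Then $U=R\Theta+\Psi$, where $\Psi$ is the weighted utility of those three links. Both $\Theta$ and $\Psi$ are continuous maps from the closed cube to $[-\infty,0]$. The function $\Theta$ attains its maximum exactly at the pinned points. Put

$$\psi(q,q')=u\Bigl(\frac{1-q}2\Bigr)+u\Bigl(\frac{1-q'}2\Bigr)+c\,u\Bigl(\frac{1+qq'}2\Bigr).$$

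Choose $c$ so large that $\psi(1/2,1/2)>\psi(0,0)$. Both partial derivatives of $\psi$ at the origin are negative. So for some $\tau\in(0,1)$, the origin is the unique maximizer of $\psi$ on $\{q+q'\le\tau\}$.

By compactness, for each compact set $A$ of pairs $(q,q')$,

$$\max_{(q,q')\in A}U-R\max\Theta\ \longrightarrow\ \max_A\psi\qquad(R\to\infty),$$

where the first maximum is also over the other persistent probabilities. Hence, for large $R$,

$$\max_{q+q'=\tau}U<\max_{q+q'\le\tau}U<U^*.$$

Choose a level strictly between the first two numbers. By continuity, some point of the open cube with $q+q'<\tau$ has utility above that level. Its component of the superlevel set cannot meet $q+q'=\tau$, so it is a trap.

*The planar example.* For $k=4$ there are five transmitters. Place the hole on a square of side $0.9$. Place the special transmitter and the probe path radially outward from $v_0$ and $v_2$, in steps of $0.9$. Place each remaining receiver within $0.01$ of its transmitter. With both ranges equal to $1$, this layout has exactly the sensing graph and hidden terminals used above. ∎

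### G. Proof of Theorem 6

Maximum independent set is APX-hard on cubic graphs [16]. A cubic graph with $\nu$ vertices has independence number $\iota\ge\nu/4$. Hence there is a $\delta>0$ such that approximating $\iota$ within $\delta\nu$ is NP-hard.

*Construction.* We choose constants $k\ge3$, $c$, and $R$ below. The sensing graph has one *hub* and, for each vertex $v$ of the cubic graph, a group of $k$ nodes adjacent to the hub. For each edge $vv'$, join one node of group $v$ to one node of group $v'$, using each node at most once. The links are as follows.

- Each group node has a link of weight $1$ with no hidden terminal.
- The hub has a link of weight $R\nu$ with no hidden terminal.
- An isolated node has a link of weight $R\nu$ whose only hidden terminal is the hub.
- For each $v$, an isolated node has a link of weight $c$ whose hidden terminals are group $v$.

Give each link its own silent receiver, adjacent to its transmitter and its hidden terminals. This is a one-hop network with $L=\Theta(\nu)$. Its sensing graph is chordal, with cliques of at most three nodes.

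Let $t$ be the probability that the hub is silent. Let $\xi_j$ be the probability that group node $j$ is active, given that the hub is silent. These numbers range freely over $(0,1)$, except that $\xi_j+\xi_{j'}<1$ for joined nodes. Nodes of one group are conditionally independent. In the supremum, the isolated nodes always transmit. Thus

$$U^*=\sup_t\ \bigl\{R\nu[u(t)+u(1-t)]+V(t)\bigr\},$$

$$V(t)=\sup_{\boldsymbol\xi}\sum_v\Bigl[\sum_{j\in v}u(t\xi_j)+c\,u\Bigl(1-t+t\prod_{j\in v}(1-\xi_j)\Bigr)\Bigr].$$

*The value at $t=1/2$.* Put $\phi(\xi)=u(\xi/2)-u(1/2)$ and $\chi(s)=u((1+s)/2)-u(1/2)$. Both are increasing. Moreover, $\phi$ is concave and nonpositive, $\phi(1/2)\le-\log2$, and $s/2\le\chi(s)\le2^{\alpha-1}s$ on $[0,1]$. Up to a constant, group $v$ contributes

$$F_v=\sum_{j\in v}\phi(\xi_j)+c\,\chi\Bigl(\prod_{j\in v}(1-\xi_j)\Bigr).$$

Set

$$c=\min_{0<\xi\le1/2}\frac{-1-k\phi(\xi)}{\chi((1-\xi)^k)}, \tag{15}$$

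and let $\xi^{(k)}$ attain the minimum. Testing $\xi=1/k$ shows that $c$ is at most polynomial in $k$. The numerator is at least $k\log2-1>0$, so $(1-\xi^{(k)})^k$ is at least inverse polynomial in $k$. Hence $\xi^{(k)}\to0$.

Let $\bar\xi_v$ be the mean of the $\xi_j$ in group $v$. If $\bar\xi_v\le1/2$, then concavity, the inequality of means, and (15) give

$$F_v\le k\phi(\bar\xi_v)+c\,\chi((1-\bar\xi_v)^k)\le-1.$$

Let $A$ be the set of the remaining vertices. For $v\in A$,

$$F_v\le\sum_{j\in v}\phi(\xi_j)+c\,2^{\alpha-1-k}.$$

Each of the $e(A)$ edges inside $A$ contributes $\phi(\xi_j)+\phi(\xi_{j'})\le2\phi(1/2)<-1$. Since $|A|-e(A)\le\iota$,

$$\sum_vF_v\le\iota-\nu+c\,2^{\alpha-1-k}\nu.$$

Conversely, let $A$ be a maximum independent set. In groups outside $A$, put $\xi_j=\xi^{(k)}$. In groups in $A$, put $\xi_j=1-\xi^{(k)}$ at the three joined nodes and $\xi_j=1$ at the others. This is a limit of feasible points, and it gives

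$$\sum_vF_v\ge\iota-\nu+3\nu\,\phi(1-\xi^{(k)}).$$

Fix $k$ large, and replace $c$ by a sufficiently close rational number. Then $|V(1/2)-C\nu-\iota|\le\delta\nu/4$ for a constant $C$ that does not depend on the cubic graph.

*Fixing $t$.* We have $V(t)\le0$ and $V(1/2)\ge-C'\nu$ for a constant $C'$. If $|2t-1|\le\zeta$, each rate in $V(t)$ is at most $1+\zeta$ times its value at $t=1/2$ with the same $\boldsymbol\xi$. Hence $V(t)\le V(1/2)+\delta\nu/4$ once the constant $\zeta$ is small enough.

Now choose $R$ so large that $R[2u(1/2)-u(t)-u(1-t)]>C'$ whenever $|2t-1|>\zeta$. Such values of $t$ are worse than $t=1/2$. It follows that

$$|U^*-C''\nu-\iota|\le\delta\nu/2$$

for a constant $C''$. Since $L=\Theta(\nu)$, approximating $U^*$ within $\eta L$ for a small enough $\eta$ approximates $\iota$ within $\delta\nu$. ∎
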